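\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pset}{\mathsf{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title[A short proof of the robust hands-off principle]{Robust maximum hands-off optimal control: a short proof of $L^0$--$L^1$ equivalence under nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

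\begin{abstract}
Consider a linear time-invariant system with one bounded input, whose final state must lie in a convex set for every value of a parameter in a compact set. Ganguly and Kashima proved that, under feasibility, normality and an averaged controllability condition, the $L^0$-optimal and $L^1$-optimal controls coincide. Their proof rests on Vinter's nonsmooth minimax maximum principle. We give a short proof that uses no theorem of optimal control. One separation of convex sets produces the multipliers, and one integral identity shows that a feasible control with a nondegenerate multiplier is strictly cheaper than every other feasible control, in both costs. Under the original hypotheses the common optimal control is therefore also unique, and it switches finitely often.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A control is sparse if it vanishes for most of the time. The \emph{maximum hands-off} problem of Nagahara, Quevedo and Ne\v{s}i\'c \cite{NQN16} asks for the sparsest control that performs a given task: its cost is the $L^0$ ``norm'', the measure of the set on which the control is nonzero. This cost is neither convex nor continuous, so one replaces it by the $L^1$ norm and arrives at the classical minimum-fuel problem \cite{AF66}.

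For a known plant, the replacement leaves the set of solutions unchanged if the minimum-fuel problem is solvable and nonsingular \cite{NQN16}, and it may enlarge that set in singular cases \cite{CNQR16}. Ikeda and Nagahara \cite{IN25} treat infinite-dimensional systems with a terminal penalty. For uncertain plants, where one control must satisfy a continuum of terminal constraints, the equivalence is due to Ganguly and Kashima \cite[Theorem 3.6]{GK26}, who named it the \emph{robust hands-off principle}. The computation of robust $L^1$-optimal controls is pursued further in \cite{GADNC26}.

\smallskip
\textbf{Motivation, theme, and contributions:}
The only proof of the robust principle that we know is the original one. It obtains an $L^1$ minimizer from the Banach--Alaoglu and Arzel\`a--Ascoli theorems. It then adds a state variable and an artificial parameter in order to apply the minimax maximum principle of Vinter \cite{Vin05}, a theorem on nonlinear and nonsmooth systems. Finally it shows that every $L^1$ minimizer is bang-off-bang and proves two inclusions. Since the final state depends affinely on the control, it is natural to ask:
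\begin{quote}
\emph{Does the robust hands-off principle follow directly from convexity and the variation of constants formula?}
\end{quote}
It does. The proof consists of reading one identity, \eqref{eq:key} below, in two directions.
\begin{enumerate}[leftmargin=*]
\item Read from right to left, after a Hahn--Banach separation, the identity gives multipliers for every $L^1$ minimizer (Theorem \ref{thm:pmp}). This replaces \cite{Vin05} and both reformulations.
\item Read from left to right, it shows that a feasible control with a nondegenerate multiplier is the only minimizer of either cost (Theorem \ref{thm:equiv}). A single control has to be examined, and the two inclusions merge into one strict inequality. The hypotheses of \cite{GK26} imply nondegeneracy, so we recover the full theorem, together with uniqueness and finitely many switches (Corollary \ref{cor:GK}).
\end{enumerate}

\textbf{Placement of our results:}
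The equivalence belongs to \cite{GK26}, and the tools below are classical; our contribution is the shorter route. The separation is the standard proof of the convex multiplier rule \cite[Chapter 8]{Lue69}. That a maximum condition is sufficient under convexity is a familiar idea \cite{Man66}. Its closest use in the present context is \cite[Theorem 3]{CNQR16}, on local optimality of normal extremals of the $L^0$ problem without uncertainty. We keep two ingredients of the earlier proofs: analyticity of the switching function \cite{AF66,IN25,GK26}, and the comparison of the two costs from \cite{NQN16}. For a known plant, uniqueness in nonsingular minimum-fuel problems is also classical \cite{AF66}. We do not revisit the algorithmic part of \cite{GK26}.

In \S\ref{sec:problem} we set up the problem and state the theorem of \cite{GK26}. The proof is in \S\ref{sec:main}, and \S\ref{sec:examples} contains two examples.

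\section{The central problem}\label{sec:problem}

\subsection*{Notation}
Controls that agree almost everywhere are identified. For a compact set $\Pset$, we write $\mathcal{C}(\Pset)$ for the real continuous functions on $\Pset$ with the uniform norm. The normal cone of a convex set $C\subset\R^d$ at $x\in C$ is
\[
N_C(x):=\{v\in\R^d \mid \ip{v}{y-x}\le 0\text{ for all }y\in C\}.
\]

Fix $T>0$ and $\bar x\in\R^d$, and consider
\begin{equation}\label{eq:sys}
\dot x(t;\alpha)=A(\alpha)x(t;\alpha)+b(\alpha)u(t),\qquad x(0;\alpha)=\bar x,
\end{equation}
with the following data, which are in force throughout \S\S\ref{sec:problem}--\ref{sec:main}.
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item The parameter $\alpha$ ranges over a nonempty compact set $\Pset\subset\R^\nu$, and $A:\Pset\to\R^{d\times d}$ and $b:\Pset\to\R^d$ are continuous.
\item The control lies in the set $\U$ of measurable functions $u:[0,T]\to[-1,1]$.
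\item The target is $C:=\{\xi\in\R^d\mid\psi(\xi)\le0\}$, with $\psi:\R^d\to\R$ convex and continuously differentiable.
\end{enumerate}
In \cite{GK26} it is also assumed that $\Pset$ is convex, $C$ is compact, and $A,b$ are continuously differentiable. We do not need this.

The final state
\begin{equation}\label{eq:endpoint}
x_u(\alpha):=e^{A(\alpha)T}\bar x+\int_0^T e^{A(\alpha)(T-t)}b(\alpha)u(t)\dd t
\end{equation}
is continuous in $\alpha$, and is affine and $L^2$-continuous in $u$. The set of \emph{feasible} controls is
\[
\Uad:=\{u\in\U\mid x_u(\alpha)\in C\text{ for all }\alpha\in\Pset\}.
\]
The robust $L^0$ problem is to minimize
\[
\J_0(u):=\operatorname{Leb}\{t\in[0,T]\mid u(t)\ne0\}
\]
over $\Uad$. Its set of minimizers is denoted by $\U_0^*$.

\subsection{Relaxation}
The robust $L^1$ problem is to minimize $\J_1(u):=\int_0^T|u(t)|\dd t$ over $\Uad$, and $\U_1^*$ is its set of minimizers. For $u\in\U$,
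\begin{equation}\label{eq:compare}
\J_1(u)\le\J_0(u),\quad\text{with equality if $u(t)\in\{-1,0,1\}$ a.e.}
\end{equation}

\subsection{Multipliers and hypotheses}
The hypotheses of \cite{GK26} are conditions on multipliers. Let $u^*\in\Uad$ and write $x^*:=x_{u^*}$. Given $\eta\ge0$, a finite nonnegative Borel measure $\Lambda$ on $\Pset$, and a $\Lambda$-integrable map $v:\Pset\to\R^d$, define the switching function and the Hamiltonian by
\begin{equation}\label{eq:SH}
S(t):=-\int_{\Pset}\ip{v(\alpha)}{e^{A(\alpha)(T-t)}b(\alpha)}\dd\Lambda(\alpha),
\qquad H(t,z):=S(t)z-\eta|z|.
\end{equation}

\begin{definition}\label{def:mult}
The triple $(\eta,\Lambda,v)$ is a \emph{multiplier} for $u^*$ if
\begin{align}
v(\alpha)&\in N_C(x^*(\alpha))&&\text{for $\Lambda$-a.e. }\alpha,\label{eq:normal}\\
H(t,u^*(t))&=\max_{|z|\le1}H(t,z)&&\text{for a.e. }t\in[0,T].\label{eq:max}
\end{align}
Its \emph{moments} are $M_m:=\int_{\Pset}\ip{v}{A^mb}\dd\Lambda$, $m\ge0$. It is \emph{nondegenerate} if
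\begin{enumerate}[label=(\roman*)]
\item $v=0$ $\Lambda$-a.e.\ and $\eta>0$, or
\item $M_m\ne0$ for some $m\ge1$.
\end{enumerate}
\end{definition}

The multipliers of \cite[Theorem 3.2]{GK26} are those for which, in addition, $\eta+\Lambda(\Pset)=1$, the measure $\Lambda$ is supported on the active set $\{\alpha\mid\psi(x^*(\alpha))=0\}$, and $v(\alpha)$ is a nonnegative multiple of $\nabla\psi(x^*(\alpha))$. They are written there in terms of the adjoint arcs $p(t;\alpha)=-e^{A(\alpha)^\top(T-t)}v(\alpha)$, with $p(T;\cdot)$ integrable as in the proof of \cite[Corollary 3.4]{GK26}.

The robust hands-off principle \cite[Theorem 3.6]{GK26} asserts that $\U_0^*=\U_1^*$ when $\Uad\ne\emptyset$ and the multiplier attached to an $L^1$-optimal control satisfies the following two conditions.
\begin{itemize}[leftmargin=3em]
\item[(N)] \emph{Normality:} $\eta>0$.
\item[(AC)] \emph{Averaged controllability:} whenever a measurable selection $w(\alpha)\in N_C(x^*(\alpha))$ is not $\Lambda$-a.e.\ zero, $\int_{\Pset}\ip{w}{A^mb}\dd\Lambda\ne0$ for some $m\in\{1,\dots,d-1\}$.
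\end{itemize}

\section{Main results}\label{sec:main}

We proceed in the following order.
\begin{itemize}[leftmargin=*,label=$\circ$]
\item Theorem \ref{thm:pmp} constructs an $L^1$ minimizer and a multiplier for it.
\item Proposition \ref{prop:bob} shows that a nondegenerate multiplier forces a bang-off-bang control.
\item Theorem \ref{thm:equiv} proves the equivalence, and Corollary \ref{cor:GK} specializes it to (N) and (AC).
\end{itemize}
Apart from elementary integration theory, we use four textbook facts \cite{Rud87,Rud91}. Closed bounded convex subsets of $L^2$ are weakly compact. If a nonempty open convex subset of a real normed space omits $0$, some continuous linear functional is strictly positive on it (Hahn--Banach). A positive linear functional on $\mathcal{C}(\Pset)$ is integration against a finite nonnegative Borel measure (Riesz). An entire function that is not identically zero has finitely many zeros in $[0,T]$.

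The identity announced in the introduction is
\begin{equation}\label{eq:key}
\boxed{\;\int_0^T\!\bigl[H(t,u^*(t))-H(t,u(t))\bigr]\dd t
=\eta\bigl(\J_1(u)-\J_1(u^*)\bigr)+\int_{\Pset}\ip{v}{x_u-x^*}\dd\Lambda.\;}
\end{equation}
It holds for every $u\in\U$ and every triple $(\eta,\Lambda,v)$ as in \eqref{eq:SH}, multiplier or not. Indeed, the integrand on the left is $\eta(|u|-|u^*|)-S\,(u-u^*)$, and by \eqref{eq:endpoint} and Fubini's theorem the integral of $-S\,(u-u^*)$ is the last term on the right.

\subsection{Existence and maximum principle}

\begin{theorem}\label{thm:pmp}
If $\Uad\ne\emptyset$, then $\U_1^*\ne\emptyset$. Every $u^*\in\U_1^*$ has a multiplier $(\eta,\Lambda,v)$ with
\[
\eta+\Lambda(\Pset)=1,\qquad \psi(x^*)=0\text{ on }\supp\Lambda,\qquad v=\nabla\psi(x^*).
\]
\end{theorem}

\begin{proof}
Let $J^*:=\inf_{\Uad}\J_1$. The sets $\{u\in\Uad\mid\J_1(u)\le J^*+1/n\}$ are nested and nonempty, and they are closed, bounded and convex in $L^2$. By weak compactness their intersection $\U_1^*$ is nonempty.

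Fix $u^*\in\U_1^*$. Let $D$ be the set of pairs $(r,f)\in\R\times\mathcal{C}(\Pset)$ such that, for some $u\in\U$,
\[
r>\J_1(u)-J^*\quad\text{and}\quad f(\alpha)>\psi(x_u(\alpha))\text{ for all }\alpha\in\Pset.
\]
This nonempty set is open because $\Pset$ is compact, and convex because $\J_1$ and $u\mapsto\psi(x_u(\alpha))$ are convex. It omits $(0,0)$ by the definition of $J^*$. Hence some continuous linear functional $\ell$ is strictly positive on $D$. As $D$ is stable under adding arbitrarily large multiples of any nonnegative pair, $\ell$ is nonnegative on such pairs. Thus $\ell(r,f)=\eta r+\int f\dd\Lambda$ with $\eta\ge0$ and $\Lambda\ge0$, and since $\ell\neq0$ we may scale so that $\eta+\Lambda(\Pset)=1$. Because $\ell\ge0$ on the closure of $D$,
\begin{equation}\label{eq:lagrange}
\eta\bigl(\J_1(u)-J^*\bigr)+\int_{\Pset}\psi(x_u)\dd\Lambda\ge0\qquad\text{for all }u\in\U.
\end{equation}

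Taking $u=u^*$ shows that the continuous nonpositive function $\psi(x^*)$ vanishes on $\supp\Lambda$. Put $v:=\nabla\psi(x^*)$. For $\alpha\in\supp\Lambda$ and $y\in C$, convexity gives $\ip{v(\alpha)}{y-x^*(\alpha)}\le\psi(y)\le0$, which is \eqref{eq:normal}.

Next apply \eqref{eq:lagrange} to $u^*+s(u-u^*)$, where $u\in\U$ and $0<s\le1$. Using the convexity of $\J_1$ and dividing by $s$, we get
\[
\eta\bigl(\J_1(u)-J^*\bigr)+\int_{\Pset}\frac{\psi\bigl(x^*+s(x_u-x^*)\bigr)-\psi(x^*)}{s}\dd\Lambda\ge0 .
\]
As $s\downarrow0$, the quotient converges boundedly to $\ip{v}{x_u-x^*}$. So the right side of \eqref{eq:key} is nonnegative for every $u\in\U$. Choose $u=\sgn(S)\mathbf{1}_{\{|S|>\eta\}}$, which maximizes $H(t,\cdot)$ on $[-1,1]$ at every $t$. The integrand on the left of \eqref{eq:key} is then nonpositive and has a nonnegative integral. It therefore vanishes a.e., which is \eqref{eq:max}.
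\end{proof}

\subsection{Bang-off-bang structure and equivalence}
In the next two results $u^*$ is only assumed to be feasible.

\begin{proposition}\label{prop:bob}
Let $u^*\in\Uad$ have a nondegenerate multiplier. Then $Z:=\{t\in[0,T]\mid|S(t)|=\eta\}$ is finite, and for $t\in[0,T]\setminus Z$ the only maximizer of $H(t,\cdot)$ on $[-1,1]$ is
\begin{equation}\label{eq:bob}
\begin{cases}
1&\text{if }S(t)>\eta,\\
0&\text{if }|S(t)|<\eta,\\
-1&\text{if }S(t)<-\eta.
\end{cases}
\end{equation}
In particular, $u^*$ is a step function with values in $\{-1,0,1\}$.
\end{proposition}

\begin{proof}
If $K$ bounds $\|A\|$ and $\|b\|$ on $\Pset$, then $|\ip{v}{A^mb}|\le K^{m+1}\|v\|$. We may therefore integrate the exponential series in \eqref{eq:SH} term by term, and
\[
S(t)=-\sum_{m\ge0}M_m\frac{(T-t)^m}{m!}
\]
is entire. In case (i) we have $S\equiv0$ and $\eta>0$; in case (ii) $S$ is not constant. Either way, neither $S-\eta$ nor $S+\eta$ vanishes identically, so $Z$ is finite.

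The description of the maximizer follows from $H(t,z)\le(|S(t)|-\eta)|z|$, where equality holds exactly when $S(t)z\ge0$. By \eqref{eq:max}, $u^*$ agrees a.e.\ with \eqref{eq:bob}, which is constant on each component of $[0,T]\setminus Z$.
\end{proof}

\begin{theorem}\label{thm:equiv}
If $u^*\in\Uad$ has a nondegenerate multiplier, then $\U_0^*=\U_1^*=\{u^*\}$.
\end{theorem}

\begin{proof}
Let $u\in\Uad$ differ from $u^*$ on a set of positive measure. By \eqref{eq:max} and Proposition \ref{prop:bob}, $u^*(t)$ is the only maximizer of $H(t,\cdot)$ for a.e.\ $t$, so the left side of \eqref{eq:key} is strictly positive. The last term of \eqref{eq:key} is nonpositive by \eqref{eq:normal}, because $x_u(\alpha)\in C$. Hence $\eta(\J_1(u)-\J_1(u^*))>0$. As $\eta\ge0$ and $u^*$ takes values in $\{-1,0,1\}$, \eqref{eq:compare} yields
\[
\J_0(u^*)=\J_1(u^*)<\J_1(u)\le\J_0(u).
\]
So $u^*$ is the only minimizer of each cost.
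\end{proof}

\begin{corollary}[Robust hands-off principle]\label{cor:GK}
Suppose that some $u^*\in\Uad$ has a multiplier satisfying \textup{(N)} and \textup{(AC)}. Then $\U_0^*=\U_1^*=\{u^*\}$, and $u^*$ is bang-off-bang with finitely many switches.
\end{corollary}

\begin{proof}
If $v=0$ $\Lambda$-a.e., then (N) gives (i). Otherwise (AC) with $w=v$ gives (ii). Apply Proposition \ref{prop:bob} and Theorem \ref{thm:equiv}.
\end{proof}

\begin{remark}\label{rem:reading}
The statement in \cite{GK26} does not specify for which optimal controls and multipliers (N) and (AC) are required. Corollary \ref{cor:GK} needs them for just one pair, which is the weakest reading. If they are instead imposed on every such pair, one must know that a pair exists, and Theorem \ref{thm:pmp} provides one of exactly the form used in \cite{GK26}. That is the only role of Theorem \ref{thm:pmp} in the equivalence. Note also that (AC) was used for the single selection $w=v$, and that in case (ii) normality is a conclusion, since the proof of Theorem \ref{thm:equiv} gives $\eta>0$ as soon as there is a second feasible control.
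\end{remark}

\section{Discussion and examples}\label{sec:examples}

Consider first the spring-mass-damper benchmark of \cite[\S4]{GK26}, in which $\Pset=[-0.1,0.1]^3$,
\[
A(\alpha)=\begin{pmatrix}0&1\\-2+\alpha_1&0.6+\alpha_2\end{pmatrix},\qquad
b(\alpha)=\begin{pmatrix}0\\1+\alpha_3\end{pmatrix},
\]
and $C$ is given by the two inequalities $\psi_i(\xi):=\xi_i-0.1\le0$, $i=1,2$. Take any $\bar x$ and $T$ for which the problem is feasible. The proof of Theorem \ref{thm:pmp} applies on $\Pset':=\Pset\times\{1,2\}$, with the function $(\alpha,i)\mapsto\psi_i(x_u(\alpha))$ in place of $\psi(x_u)$. It gives an $L^1$ minimizer and a multiplier with $v(\alpha,i)=e_i$, the $i$th coordinate vector. Proposition \ref{prop:bob} and Theorem \ref{thm:equiv} make no use of $\psi$ and apply unchanged.

As observed in \cite{GK26}, both entries of $A(\alpha)b(\alpha)=(1+\alpha_3)(1,\,0.6+\alpha_2)^\top$ are at least $0.45$. Hence $M_1\ge0.45\,\Lambda(\Pset')$. Either $\Lambda=0$ and $\eta=1$, or $M_1>0$, so the multiplier is nondegenerate. Thus the two problems have the same unique solution whenever they are feasible, and normality need not be checked.

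On the other hand, normality alone does not give the equivalence, as is well known for singular problems \cite{CNQR16}. Let $\Pset$ be a point, and take $d=1$, $A=0$, $b=1$, $\bar x=-2$, $T=2$ and $\psi(\xi)=\xi^2-1$. A control in $\U$ is feasible exactly when $\int_0^2u\dd t\ge1$. The control $u^*\equiv\frac12$ is $L^1$-optimal, and $\eta=\frac23$, $\Lambda(\Pset)=\frac13$, $v=-2$ is a normal multiplier for it, with $S\equiv\eta$. It is not $L^0$-optimal, because $\J_0(u^*)=2$ while $\J_0(\mathbf{1}_{[0,1]})=1$.

\section{Conclusion}

We have proved the robust hands-off principle of \cite{GK26} from one separation argument, one power series and the identity \eqref{eq:key}. Under the original hypotheses, and more generally whenever a feasible control has a nondegenerate multiplier, the $L^0$ and $L^1$ problems share a single solution, which is bang-off-bang with finitely many switches. Time invariance was needed only to make the switching function analytic. An extension to time-varying plants would require a condition ensuring that $\{|S|=\eta\}$ is a null set.

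\begin{thebibliography}{GADNC26}

\bibitem[AF66]{AF66}
M.~Athans and P.~L. Falb, \emph{Optimal Control: An Introduction to the Theory and Its Applications}, McGraw-Hill, 1966.

\bibitem[CNQR16]{CNQR16}
D.~Chatterjee, M.~Nagahara, D.~E. Quevedo, and K.~S.~M. Rao, \emph{Characterization of maximum hands-off control}, Systems Control Lett. \textbf{94} (2016), 31--36; arXiv:1602.08834.

\bibitem[GADNC26]{GADNC26}
S.~Ganguly, A.~Aravind, S.~Das, M.~Nagahara, and D.~Chatterjee, \emph{Sparse robust optimal control in continuous-time: a computationally viable approach}, arXiv:2607.11827, 2026.

\bibitem[GK26]{GK26}
S.~Ganguly and K.~Kashima, \emph{Robust maximum hands-off optimal control: existence, maximum principle, and $L^0$-$L^1$ equivalence}, arXiv:2601.07256, 2026.

\bibitem[IN25]{IN25}
T.~Ikeda and M.~Nagahara, \emph{Sparse optimal control for infinite-dimensional linear systems with applications to graphon control}, arXiv:2507.18030, 2025.

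\bibitem[Lue69]{Lue69}
D.~G. Luenberger, \emph{Optimization by Vector Space Methods}, Wiley, 1969.

\bibitem[Man66]{Man66}
O.~L. Mangasarian, \emph{Sufficient conditions for the optimal control of nonlinear systems}, SIAM J. Control \textbf{4} (1966), 139--152.

\bibitem[NQN16]{NQN16}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'c, \emph{Maximum hands-off control: a paradigm of control effort minimization}, IEEE Trans. Automat. Control \textbf{61} (2016), 735--747.

\bibitem[Rud87]{Rud87}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill, 1987.

\bibitem[Rud91]{Rud91}
W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\bibitem[Vin05]{Vin05}
R.~B. Vinter, \emph{Minimax optimal control}, SIAM J. Control Optim. \textbf{44} (2005), 939--968.

\end{thebibliography}

\end{document}
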